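# LIMITS ON THE GLOBAL RATE OF METHODS BUILT ON GRADIENT AND NEWTON DIRECTIONS: THE STRONGLY CONVEX CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Second Order Steepest Descent method searches a parabola spanned by the gradient and the Newton direction. It was proposed as an alternative to trust region methods, which shift the Hessian. We bound the global rate of all methods made of the same ingredients.

Consider μ-strongly convex functions, in arbitrary dimension, any two of whose Hessians differ by at most δ ≥ μ. Allow a deterministic method gradients, Hessian products, exact unshifted Newton solves, unlimited memory and exact searches in subspaces of bounded dimension. The optimal number of rounds for a small relative error ε is then Θ((δ/μ) log(1/ε)). One shifted matrix reduces the factor δ/μ to its square root, and we find the optimal order for every intermediate bound on the shift.

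If instead the Hessian is M-Lipschitz and the initial distance R is large, halving this distance takes between order $(MR/\mu)^{14/31}$ and order $(MR/\mu)^{4/7}$ unshifted rounds. With shifts, the exponent 2/7 suffices. The unshifted lower bounds extend to randomized methods that query a bounded number of points per round.

## Introduction

We consider the problem

$$\text{(A)}\qquad \min\{f(x):x\in\mathbb R^n\},$$

with gradient $g=\nabla f$, Hessian $H=\nabla^2f$ and solution $x^*$. The Second Order Steepest Descent (SOSD) method of Ben-Tal and De Hulsters [4] takes the step

$$x_{k+1}=x_k+t_kd_k+\tfrac12t_k^2z_k,$$

where $d_k$ is a multiple of $H(x_k)^{-1}g(x_k)$ and $z_k$ is a multiple of $g(x_k)$. Its authors study global convergence and the local quadratic rate. They argue that SOSD provides both more simply than the trust region direction $-(H+\lambda I)^{-1}g$.

Those results do not say how soon the quadratic phase begins. We ask whether better parameters, curves of higher degree, or memory of earlier directions can make up for the missing shift $\lambda$.

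Let $\mathcal F(\mu,L,\delta,M)$ be the class of $C^2$-functions, in any number of variables, such that for all $x,y$

$$\mu I\preceq H(x)\preceq LI,\qquad \|H(x)-H(y)\|\le\min\{\delta,\ M\|x-y\|\}. \tag{1}$$

Here $\mu>0$, and an infinite value of $L$, $\delta$ or $M$ removes that restriction. We take $x_0=0$, assume $\|x^*\|\le R$, and write $Q=MR/\mu$.

A *method with shifts at most σ* works in rounds. In round $k=0,1,\dots,N-1$ it names a subspace $S_k$ of dimension at most $m$ and a number $\lambda_k\in[0,\sigma]$. It then receives, **for all** $x,y\in S_k$,

$$f(x),\quad g(x),\quad H(x)y,\quad (H(x)+\lambda_kI)^{-1}y,\quad (H(x)+\lambda_kI)^{-1}g(y). \tag{2}$$

Finally it names one more such subspace $S_N$, and its error is $e_N=\operatorname{dist}(x^*,S_N)$. The bound $m$ is arbitrary but independent of $n$. All choices may depend in any way on the earlier data and on the constants of the class. They are deterministic unless stated otherwise. Our upper bounds use no searches and produce an actual point.

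The three algorithms of [4] (SOSD-E, SOSD-I and the α-method) are methods with $\sigma=0$ and $m=3$. Indeed, take $S_0=\{0\}$ and let $S_{k+1}$ be spanned by $x_k,d_k,z_k$; then $x_N\in S_N$. Dogleg steps, plane searches and momentum are also covered. Methods that inspect all entries of the Hessian are not.

**Table 1: Rounds needed with and without shifts ($L=\infty$)**

| class and goal | no shift | shifts allowed |
|---|---|---|
| $\delta\ge\mu$, $M=\infty$; error $\varepsilon R$, ε small | $\Theta\big(\frac\delta\mu\log\frac1\varepsilon\big)$ | $\Theta\big(\sqrt{\frac\delta\mu}\log\frac1\varepsilon\big)$ |
| $\delta=\infty$, $Q$ large; error $\mu/M$ | $\Omega(Q^{14/31})$ and $O(Q^{4/7})$ | $O(Q^{2/7})$ |

In the first row the constants are almost determined as well. The best asymptotic convergence factor without shifts lies between $\delta/(\delta+2\mu)$ and $\delta/(\delta+\mu)$. The latter is already the factor of a fixed-step, memoryless iteration along a trust region direction.

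To our knowledge, the best previous lower bounds for these methods on these classes are those valid for all second order methods. The bound of Arjevani and Shamir [2], applied with $L=\mu+\delta$, gives the factor $\sqrt{\delta/\mu}$. Arjevani, Shamir and Shiff [3] give $\min\{\sqrt{L/\mu},Q^{2/7}\}$. Shifted methods attain these orders, see [8] and [6, 9, 10], so those bounds cannot distinguish the two columns. The slow Newton examples of [7] concern nonconvex functions and prescribed types of step. We use the classical scheme of a chain function and an adversarial rotation [11, 12]. The new element is a chain through which exact Newton solves advance only one link at a time.

The source of the square can be seen in two variables. The matrices $\operatorname{diag}(\mu+\delta,\mu)$ and $\operatorname{diag}(\mu,\mu+\delta)$ differ by δ, yet their relative condition number is $(1+\delta/\mu)^2$. Adding $\delta I$ to the first reduces it to $1+2\delta/\mu$. We join many such pairs of variables by a stiff quadratic penalty. A pair that has not moved has the first Hessian and transmits no displacement to its neighbour. A pair that has moved has the second and transmits almost all of it.

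Section 1 constructs this function. Sections 2 and 3 prove the first row of Table 1, for general $L$ and σ. Section 4 proves the second row, where the gap between the two exponents remains open. Section 5 treats randomized methods.

## §1. CONSTRUCTION OF THE HARD FUNCTION

Dividing $f$ by μ divides $L,\delta,M,\sigma$ by μ. We therefore take $\mu=1$ in this section and in all proofs.

Fix an integer $N\ge1$, a number $\sigma\ge0$ and finite positive numbers $a,h,P,M,R$. Define $K>1$ and $\theta,\tau,q\in(0,1)$ by

$$\theta^2=\frac{1+\sigma}{1+\sigma+h},\qquad K=\frac{1+a}{\theta^2},\qquad \tau^2=\frac{1+4P/K}{1+4P},\qquad q=\frac{1-\tau}{1+\tau}. \tag{1.1}$$

Note that

$$\tau^2\le \frac1K+\frac1{1+4P},\qquad (1-q)^2-\frac{(1+q)^2}{K}=\frac qP. \tag{1.2}$$

The identity, divided by $(1+q)^2$, reads $\tau^2-1/K=(1-\tau^2)/(4P)$, which is the definition of τ.

The variable $u\in\mathbb R^{4N}$ consists of $2N$ *cells* $(p_j,s_j)$. Let $E_k$ be the subspace on which all cells after the $k$-th vanish. Put

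$$l_j=p_j+\theta s_j,\qquad r_j=p_j-\theta s_j,\qquad l_{2N+1}=0.$$

Let $P_j=P$ for $j<2N$, and define $P_{2N}\in(0,P)$ by

$$1/P_{2N}=1/P+(1-q)+(1+q)/K.$$

For $\gamma\ge0$ consider the quadratic

$$\bar F(u)=\frac12\sum_{j=1}^{2N}\Big[p_j^2+(1+a)s_j^2+P_j(r_j-l_{j+1})^2\Big]-\gamma l_1 .$$

For $c>0$ define a function $\omega_c$ of one variable by

$$\omega_c(0)=\omega_c'(0)=0,\qquad \omega_c''(t)=\min\{c,\ \max\{0,\tfrac32c-M|t|\}\}.$$

It equals $ct^2/2$ near zero, and $|\omega_c'|\le c^2/M$ everywhere. Given numbers $h_j\in(0,h]$, our function is

$$F(u)=\bar F(u)+\sum_{j=1}^{2N}\big[\omega_{h_j}(p_j)-\omega_a(s_j)\big]. \tag{1.3}$$

**Lemma 1.** Let $\eta=\sqrt{2N(a^3+h^4)}/M$.

(i) $F\in\mathcal F\big(1,\ 1+\max\{a,h\}+4P,\ \max\{a,h\},\ M\big)$.

(ii) There is a γ, independent of the $h_j$, for which the minimizer $u^*$ of $F$ satisfies $\|u^*\|\le R$ and

$$\operatorname{dist}(u^*,E_N)>q^NR/\sqrt2-2\eta. \tag{1.4}$$

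**Proof.** (i) The Hessian is the sum of a diagonal matrix and the constant, positive semidefinite Hessian of the penalty terms. The diagonal entries are

$$1+\omega_{h_j}''(p_j)\in[1,1+h],\qquad 1+a-\omega_a''(s_j)\in[1,1+a],$$

and each is $M$-Lipschitz. The Gram matrix of the linear forms $r_j-l_{j+1}$ is tridiagonal. Its diagonal entries are at most $2(1+\theta^2)$, and its adjacent entries are $-(1-\theta^2)$. Its norm is thus at most 4, so the penalty Hessian has norm at most $4P$.

(ii) Put $\varphi_0=\gamma$ and $\varphi_j=P_j(r_j-l_{j+1})$. The equation $\nabla\bar F=0$ reads

$$p_j=\varphi_{j-1}-\varphi_j,\qquad (1+a)s_j=\theta(\varphi_{j-1}+\varphi_j).$$

Let $\bar u$ be the point with

$$p_j=\gamma q^{j-1}(1-q),\qquad \theta s_j=\gamma q^{j-1}(1+q)/K .$$

At this point $\varphi_j=\gamma q^j$, by (1.2) for $j<2N$ and by the choice of $P_{2N}$ for $j=2N$. Hence $\bar u$ minimizes $\bar F$. Since its cells decay geometrically,

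$$\operatorname{dist}(\bar u,E_N)^2=\frac{q^{2N}}{1+q^{2N}}\|\bar u\|^2\ge\tfrac12q^{2N}\|\bar u\|^2. \tag{1.5}$$

Let $w=u^*-\bar u$ and $e=\nabla\bar F(u^*)=\nabla^2\bar F\,w$. Because $\nabla F(u^*)=0$, the $p$-entries of $e$ are bounded by $h^2/M$ and its $s$-entries by $a^2/M$. Let $D$ be diagonal with entries $(1,1+a)$ in each cell. Then $I\preceq D\preceq\nabla^2\bar F$ and $e^TD^{-1}e\le\eta^2$. Thus

$$w^TDw\le w^Te\le\eta\,(w^TDw)^{1/2},$$

which gives $\|w\|\le\eta$.

If $R>\eta$, choose γ so that $\|\bar u\|=R-\eta$, and apply (1.5). Otherwise take $\gamma=0$; then $u^*=0$ and the right side of (1.4) is negative. ∎

The next lemma shows that a linear solve reveals only one new cell.

**Lemma 2.** Let $0\le k<N$ and $\lambda\in[0,\sigma]$, and suppose that

$$h_{k+1}=h\,\frac{1+\lambda}{1+\sigma}. \tag{1.6}$$

Then, for $u,v\in E_k$, the vectors

$$\nabla F(u),\quad \nabla^2F(u)v,\quad (\nabla^2F(u)+\lambda I)^{-1}v,\quad (\nabla^2F(u)+\lambda I)^{-1}\nabla F(v)$$

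lie in $E_{k+1}$. Neither they nor $F(u)$ depend on the $h_j$ with $j>k+1$.

**Proof.** By (1.3), gradients and Hessian products lie in $E_k+\mathbb R\nabla l_{k+1}$. Like $F(u)$, they do not involve the later $h_j$. It remains to solve $(\nabla^2F(u)+\lambda I)w=b$ for $b\in E_k+\mathbb R\nabla l_{k+1}$.

Delete the cells after $k+1$ and the penalty terms with index $j\ge k+1$. Let $w\in E_{k+1}$ solve the resulting positive definite system.

In the two equations of cell $k+1$, both $b$ and the remaining penalty contribute multiples of $(1,\theta)$. This cell of $u$ is zero, so by (1.6) its diagonal entries are

$$1+h_{k+1}+\lambda=(1+\lambda)/\theta^2\qquad\text{and}\qquad 1+\lambda .$$

Cell $k+1$ of $w$ is therefore a multiple of $(\theta^2,\theta)$. It follows that $r_{k+1}(w)=0$.

All deleted forms $r_j-l_{j+1}$ now vanish at $w$. Hence $w$ solves the full system, whatever the later $h_j$ are. ∎

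## §2. THE LOWER BOUND (EXACT SEARCHES ALLOWED)

We first hide the cells from a given method.

**Lemma 3.** For every deterministic method with shifts at most σ, and every $n\ge4N+m(N+1)$, there is a function $f$ on $\mathbb R^n$ in the class of Lemma 1(i) such that $\|x^*\|\le R$ and $e_N>q^NR/\sqrt2-2\eta$.

**Proof.** Let

$$f(x)=F(U^Tx)+\tfrac12\|x-UU^Tx\|^2,$$

where $U$ has $4N$ orthonormal columns, two for each cell. This function is in the required class, and $x^*=Uu^*$.

We choose $U$ and the $h_j$ as the method runs. When it names $S_k$ and $\lambda_k$, choose the columns of cell $k+1$ orthogonal to the earlier columns and to $S_0,\dots,S_k$. Define $h_{k+1}$ by (1.6) with $\lambda=\lambda_k$.

All later columns will also be orthogonal to $S_k$, so $U^TS_k\subset E_k$. By Lemma 2, the data (2) depend only on choices already made. They can therefore be given to the method.

When $S_N$ is named, choose the remaining columns orthogonal to the earlier ones and to $S_0,\dots,S_N$. Set the remaining $h_j$ equal to $h$. The bound on $n$ makes all these choices possible. For $x\in S_N$,

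$$\|x-x^*\|\ge\|U^Tx-u^*\|\ge\operatorname{dist}(u^*,E_N),$$

and (1.4) applies. ∎

The rate is governed by the number

$$K_\sigma=\Big(1+\frac\delta\mu\Big)\Big(1+\frac{\delta}{\mu+\sigma}\Big).$$

In particular, $K_0=(1+\delta/\mu)^2$ and $K_\delta=1+2\delta/\mu$.

**Theorem 1 [Lower Bound for Shifts at Most σ]**

Let $\delta,M>0$ and $L>\mu+\delta$ be finite, and put

$$\tau^2=\frac{\mu+(L-\mu-\delta)/K_\sigma}{L-\delta},\qquad q=\frac{1-\tau}{1+\tau}.$$

For every $N\ge1$, every deterministic method with shifts at most σ, and every $n\ge4N+m(N+1)$, there is $f\in\mathcal F(\mu,L,\delta,M)$ on $\mathbb R^n$ with $\|x^*\|\le R$ and

$$e_N>\frac{q^NR}{\sqrt2}-\frac{2\mu}{M}\sqrt{2N\big[(\delta/\mu)^3+(\delta/\mu)^4\big]}. \tag{2.1}$$

In the class with $M=\infty$ one can obtain $e_N\ge q^NR/2$. In the class with $L=M=\infty$ one can obtain

$$e_N\ge\frac R2\left(\frac{\sqrt{K_\sigma}-1}{\sqrt{K_\sigma}+1}\right)^{N}. \tag{2.2}$$

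**Proof.** Apply Lemma 3 with $a=h=\delta$ and $4P=L-1-\delta$. Then $K=K_\sigma$, and (2.1) follows. The other assertions follow by taking $M$, or both $L$ and $M$, finite but sufficiently large for the given $N$. ∎

**Remark 1.** Fix finite $\mu,L,\delta,M$ as in the theorem and let $R\to\infty$. By (2.1), coming within $\mu/M$ of $x^*$, the scale of the quadratic phase, takes at least $(1-o(1))\log Q/\log(1/q)$ rounds in the worst case.

**Remark 2.** Suppose $\sigma=0$ and each $S_k$ lies in the span of the vectors received earlier, as in SOSD. Then no rotation is needed. On the single function (1.3), with all $h_j=h$, Lemma 2 gives $S_k\subset E_k$. This holds even if the coefficients are random or are chosen with full knowledge of $F$.

## §3. THE MATCHING UPPER BOUND

We use the following result of Taylor and Drori [13, Theorem 3]. For smooth strongly convex functions with known curvature bounds of ratio $\kappa>1$, their method produces, after $k$ gradient evaluations, a point $y_k$ with

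$$\|y_k-x^*\|\le\sqrt\kappa\,(1-\kappa^{-1/2})^k\,\|y_0-x^*\|. \tag{3.1}$$

We apply it with a fixed preconditioner. For $\sigma=\delta$ this is a standard device, see [8].

**Theorem 2 [Optimal Number of Rounds]**

Let $\mu\le\delta<\infty$, $3\mu\le L\le\infty$ and $0\le\sigma\le\delta$. Put

$$T=\min\big\{\sqrt{L/\mu},\ \sqrt{K_\sigma}\big\}.$$

(i) On $\mathcal F(\mu,L,\delta,\infty)$, a method with shifts at most σ achieves $e_N\le T^2(1-1/T)^{N-1}R$.

(ii) Let $0<\varepsilon\le1/(4T)$. The least $N\ge1$ for which a deterministic method with shifts at most σ guarantees $e_N\le\varepsilon R$ on this class satisfies

$$\frac T{32}\log\frac1\varepsilon\le N\le2+3T\log\frac1\varepsilon .$$

**Proof.** (i) If $T^2=L$, use (3.1) directly. Otherwise put $B=H(0)+\sigma I$. By (1) and $\sigma\le\delta$,

$$\frac{1}{1+\delta+\sigma}B\preceq H(x)\preceq\frac{1+\delta}{1+\sigma}B. \tag{3.2}$$

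In the norm $\|v\|_B=(v^TBv)^{1/2}$, the ratio of the curvature bounds is thus $K_\sigma$. The gradient in this norm is $B^{-1}g(y)$, which costs one round.

Spend the first round on $y_0=-B^{-1}g(0)$. If $\tilde H$ is the mean Hessian on the segment $[0,x^*]$, then $B(y_0-x^*)=(\tilde H-B)x^*$. Hence

$$\|y_0-x^*\|_B\le(\delta+\sigma)R/\sqrt{1+\sigma}.$$

Now apply (3.1) in the $B$-norm. The claim follows from $\|v\|\le\|v\|_B/\sqrt{1+\sigma}$ and $(\delta+\sigma)/(1+\sigma)\le\sqrt{K_\sigma}$.

(ii) The upper bound follows from (i), since $T\le1/\varepsilon$.

For the lower bound we may assume that $L$ is finite. Apply Theorem 1 with $\delta'=\min\{\delta,(L-1)/2\}$ in place of δ. In its construction,

$$1+4P\ge(L+1)/2\ge2,\qquad K\ge\min\{K_\sigma,(L+1)/2\}\ge2.$$

So $\tau\le2/T$ by (1.2), and $1-\tau^2=\frac{4P}{1+4P}(1-\frac1K)\ge\frac14$. Consequently

$$\log(1/q)\le\frac{2\tau}{1-\tau^2}\le\frac{16}T.$$

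The requirement $q^N/2\le\varepsilon$, with $\varepsilon\le1/4$, gives the bound. ∎

**Remark 3.** For $\sigma=0$ and $L=M=\infty$, (2.2) and Theorem 2(i) give the two convergence factors $\delta/(\delta+2\mu)$ and $\delta/(\delta+\mu)$. Compare the iteration

$$x\leftarrow x-\frac{2K_\delta}{K_\delta+1}\,(H(0)+\delta I)^{-1}g(x).$$

By (3.2) with $\sigma=\delta$, it contracts in the $B$-norm by $(K_\delta-1)/(K_\delta+1)=\delta/(\delta+\mu)$. The square of this number is less than $\delta/(\delta+2\mu)$. In worst-case rate, two steps of this elementary iteration therefore beat one round of any deterministic unshifted method.

## §4. FUNCTIONS WITH A LIPSCHITZ HESSIAN

Throughout this section $\sigma=0$ and $\delta=\infty$. The lower bound comes from balancing the two terms in η.

**Theorem 3 [Lower Bound for a Lipschitz Hessian]**

Let $M<\infty$ and

$$1\le N\le\tfrac1{60}\min\big\{\sqrt{L/\mu},\ Q^{14/31}\big\}.$$

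For every deterministic unshifted method and every $n\ge4N+m(N+1)$, there is $f\in\mathcal F(\mu,L,\infty,M)$ on $\mathbb R^n$ with $\|x^*\|\le R$ and $e_N>R/2$.

**Proof.** Apply Lemma 3 with

$$a=(20N)^{8/7},\qquad h=(20N)^{6/7},\qquad 4P=(20N)^2 .$$

The Hessian is bounded by $1+a+4P\le1200N^2\le L$. Since $K\ge ah=(20N)^2$, (1.2) gives $\tau\le\sqrt2/(20N)$. Thus $q^N\ge1-2N\tau>0.85$, and $q^N/\sqrt2>0.6$.

Finally $a^3=h^4=(20N)^{24/7}$, so

$$2\eta=4\cdot20^{12/7}N^{31/14}/M\le4\cdot20^{12/7}\,60^{-31/14}R<R/10.\qquad ∎$$

Accelerated gradient descent halves the distance in $O(\sqrt{L/\mu})$ steps [12]. Newton directions therefore give no gain in order when $L/\mu\le Q^{28/31}$. For general second order methods the corresponding range is only $L/\mu\le Q^{4/7}$ [3].

For very large $L$, Newton directions do help.

**Theorem 4 [An Upper Bound Independent of L]**

Let $0<\varepsilon\le1/4$. Given μ, $M$ and $R$, a deterministic unshifted method finds a point within $\varepsilon\mu/M$ of $x^*$, for every $f\in\mathcal F(\mu,\infty,\infty,M)$ with $\|x^*\|\le R$, in $O\big(Q^{4/7}+\log\log(1/\varepsilon)\big)$ rounds.

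The proof needs a lemma that imitates a shifted solve by unshifted ones. Extended Krylov methods for trust region subproblems [1] rest on a related idea.

**Lemma 4.** For $\lambda\ge1$ there is a polynomial $\pi_\lambda$ of degree $d=\lceil5\sqrt\lambda\rceil$ with the following property. For every symmetric $H\succeq I$,

$$\pi_\lambda(H^{-1})=(H+\Lambda)^{-1},$$

where Λ is a function of $H$ and $\|\Lambda-\lambda I\|\le\lambda/8$.

**Proof.** Let $C_d$ be the Chebyshev polynomial of degree $d$. Put

$$\rho(t)=\frac{1-C_d(1-2t)}{C_d(1+2/\lambda)-1},\qquad \pi_\lambda(t)=\frac{t\,(1+\rho(t))}{1+\lambda t}.$$

Since $\rho(-1/\lambda)=-1$, $\pi_\lambda$ is a polynomial.

For $t=\sin^2\phi\in(0,1]$, the numerator of ρ is $2\sin^2(d\phi)\le2\min\{1,d^2t\}$. With $\zeta=d/\sqrt\lambda\ge5$, the denominator is

$$2\sinh^2(d\operatorname{arsinh}\lambda^{-1/2})\ge2\sinh^2(0.88\zeta)\ge32\zeta^2 .$$

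So $0\le\rho(t)\le\min\{1,\lambda t\}/16$, and

$$\Big|\frac1{\pi_\lambda(t)}-\frac1t-\lambda\Big|=\Big(\frac1t+\lambda\Big)\frac{\rho(t)}{1+\rho(t)}\le\frac\lambda8.\qquad ∎$$

**Proof of Theorem 4.** We use the acceleration scheme of Monteiro and Svaiter [10], with the damping of [6] and a predetermined schedule as in [9].

Rescale so that $\mu=M=1$ and $R=Q$. At a point $y$, let $w_\lambda=\pi_\lambda(H(y)^{-1})g(y)$. This vector costs $O(\sqrt\lambda)$ rounds. Taylor's formula gives $\|g(y-w_\lambda)-\Lambda w_\lambda\|\le\|w_\lambda\|^2/2$, so

$$\|w_\lambda\|\le\tfrac34\lambda\quad\Longrightarrow\quad\|g(y-w_\lambda)-\lambda w_\lambda\|\le\tfrac12\lambda\|w_\lambda\|. \tag{4.1}$$

Comparing eigenvalues in Lemma 4 also gives $\|w_{2\lambda}\|\ge\|w_\lambda\|/3$.

Suppose $\|x-x^*\|\le R$ with $R\ge1$. The following stage halves this bound. Put

$$J=\lceil7R^{2/7}\rceil,\qquad \bar R=J^{7/2}/49\ge R,\qquad \ell_j=\bar R\,j^{-3/2},$$

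so that $\ell_j\ge1$ for $j\le J$. Start from $v=x$, $A=0$, $j=1$, and repeat the following step while $j\le J$.

*Compute:*

- $b>0$ with $\ell_jb^2=A+b=:A'$, and $y=(Ax+bv)/A'$;
- the first λ among $\ell_j,2\ell_j,4\ell_j,\dots$ with $\|w_\lambda\|\le3\lambda/4$ (it exists because $w_\lambda\to0$);
- $w=w_\lambda$, $\beta=\ell_j/\lambda$ and $\tilde g=g(y-w)$.

*Update:*

- replace $x$ by whichever of $x$ and $y-w$ has the smaller value of $f$;
- set $v\leftarrow v-\beta b\tilde g$ and $A\leftarrow A+\beta b$;
- if $\beta=1$, increase $j$ by one.

Consider $\Psi=A(f(x)-f^*)+\frac12\|v-x^*\|^2$, where $f^*=f(x^*)$. Initially $\Psi\le R^2/2$.

The new $A$ equals $(1-\beta)A+\beta A'$. By convexity, the first term of Ψ therefore increases by at most

$$\beta\big[A'(f(y-w)-f^*)-A(f(x)-f^*)\big]\le\beta\,\tilde g^T\big(b(v-x^*)-A'w\big).$$

The second term changes by $-\beta b\,\tilde g^T(v-x^*)+\beta A'\|\tilde g\|^2/(2\lambda)$. By (4.1), the total change is at most

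$$\frac{\beta A'}{2\lambda}\big(\|\tilde g-\lambda w\|^2-\lambda^2\|w\|^2\big)\le-\tfrac38A'\ell_j\|w\|^2. \tag{4.2}$$

In each step $\sqrt{A'}-\sqrt A\ge1/(2\sqrt{\ell_j})$. Sum this over the current step and the earlier steps with $\beta=1$. Since $A$ never decreases,

$$\sqrt{A'}\ge\tfrac27\,j^{7/4}/\sqrt{\bar R},\qquad\text{that is,}\qquad A'\ell_j\ge\tfrac4{49}j^2. \tag{4.3}$$

If $\beta<1$, the test failed at $\lambda/2$, and so $\|w\|\ge\lambda/8=\ell_j/(8\beta)$. By (4.2) and (4.3), Ψ then drops by at least an absolute constant times $\bar R^2/(j\beta^2)$. Therefore

$$\sum_{\text{steps with }\beta<1}\frac1{j\beta^2}=O(1). \tag{4.4}$$

In particular, the stage ends. At its end $A\ge4$ by (4.3). Strong convexity then gives $2\|x-x^*\|^2\le\Psi\le R^2/2$, as required.

A step costs $O(\sqrt\lambda)=O(\sqrt{\bar R}\,j^{-3/4}\beta^{-1/2})$ rounds. The $J$ steps with $\beta=1$ cost $O(\sqrt{\bar R}J^{1/4})$ in total. By (4.4), so do the others, because $j^{-3/4}\beta^{-1/2}\le J^{1/4}/(j\beta^2)$. The stage thus costs $O(J^2)=O(R^{4/7})$ rounds.

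Repeating it until $R\le1$ costs $O(Q^{4/7})$ rounds. Pure Newton steps, for which $\|x_+-x^*\|\le\frac12\|x-x^*\|^2$, then finish the work. ∎

With true shifted solves, a step of this scheme costs $O(1+\log(1/\beta))$ rounds. By (4.4), this recovers the known bound $O(Q^{2/7})$ in Table 1.

## §5. RANDOMIZED METHODS

A distant random point would, with high probability, reveal the Hessian of $\bar F$. Randomized methods therefore require a modified function.

Call a method *pointwise* if in each round it names at most $m$ vectors, receives (2) with $\lambda_k=0$ for $x,y$ among them, and finally outputs one point. Its choices may be random. Random rotations with flat zones, and bounding the effect of large queries, are known techniques [5, 14]. Here we use a separate rotation for each link.

**Theorem 5 [Lower Bounds under Randomization]**

Let $\sigma=0$ and $0<\epsilon<\min\{1,\mu\}$, and take parameters as in Theorem 1 or Theorem 3. For every pointwise method with $N-1$ rounds there is, in sufficiently large dimension, a function

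$$f\in\mathcal F(\mu-\epsilon,\ L+\epsilon,\ \delta+\epsilon,\ M+\epsilon),\qquad\|x^*\|\le R,$$

with the following property. With probability at least $1-\epsilon$, the distance from the output to $x^*$ obeys the lower bound stated there for $e_N$.

We begin with an auxiliary game. Let $O_1,\dots,O_{2N-1}$ be independent, uniformly distributed orthogonal $d\times d$ matrices. Fix a unit vector $\xi_1$, and put $\xi_{j+1}=O_j\xi_j$. In each round a player submits at most $m'$ vectors to each $O_j$ and each $O_j^T$, and then receives all the products.

**Lemma 5.** If $w$ is computed from the first $k$ rounds, $\|w\|\le1$ and $j\ge k+2$, then $\mathbb E(w^T\xi_j)^2\le C(k,m')/d$.

**Proof.** We may assume $d\ge4km'$. Answer the questions one at a time, leaving those to the transposes until the end of each round. At any time $O_i$ is known on a subspace $X_i$ of dimension at most $2km'$. Given the history, the $O_i$ are independent, and each is uniform subject to its known restriction.

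Let Π be the projector onto $X_{j-1}$ after $k$ rounds. Since $\xi_{j-1}$ is a function of $O_1,\dots,O_{j-2}$,

$$\mathbb E(w^T\xi_j)^2\le\mathbb E\|\Pi\xi_{j-1}\|^2+2/d.$$

For $k=0$ we have $\Pi=0$, which starts an induction. For $k\ge1$, orthonormalize the vectors spanning $X_{j-1}$ in their order of appearance.

A basis vector created by a question to $O_{j-1}$ is computable from the first $k-1$ rounds. By induction it contributes at most $C(k-1,m')/d$. A basis vector created by a question to $O_{j-1}^T$ is, given the preceding history and $\xi_{j-1}$, uniform on the unit sphere of the current $X_{j-1}^\perp$. It contributes at most $2/d$. Summing over at most $2km'$ vectors completes the proof. ∎

**Proof of Theorem 5.** *The function.* Take the finite parameters used in the proof of Theorem 1 or 3, with all $h_j=h$. Now let $p_j,s_j$, and hence $l_j,r_j$, be vectors in $\mathbb R^d$. Together the cells form $x$. With $O_{2N}=I$, define a symmetric matrix $G$ by

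$$x^TGx=\sum_j\Big[(1+h)\|p_j\|^2+\|s_j\|^2+P_j\|O_jr_j-l_{j+1}\|^2\Big].$$

Define also

$$W_j(x)=\omega_h(\xi_j^Tp_j)-\tfrac h2(\xi_j^Tp_j)^2-\omega_a(\xi_j^Ts_j)+\tfrac a2(\xi_j^Ts_j)^2 .$$

The function $W_j$ vanishes when both inner products are smaller in modulus than $\min\{a,h\}/(2M)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $L_0=1+\max\{a,h\}+4P$. For small $\nu>0$ put

$$\chi(x)=\psi\Big(\nu\log\frac{x^TGx}{2L_0R^2}\Big),\qquad \chi(0)=1,$$

$$f_k(x)=\tfrac12x^TGx-\gamma\,\xi_1^Tl_1+\chi(x)\sum_{j\le k}W_j(x),\qquad f=f_{2N}.$$

Rotating the cells turns $G$ into $d$ copies of $\nabla^2F(0)$, so $I\preceq G\preceq L_0I$. Let $W=\sum_{j\le k}W_j$. With constants independent of $d$ and ν,

$$\|\nabla^iW\|=O(\|x\|^{2-i})\quad(i=0,1,2),\qquad\|\nabla^i\chi\|=O(\nu\|x\|^{-i})\quad(i=1,2,3).$$

Moreover, $\chi=1$ near the ball $\|x\|\le R$. Hence $\nabla^2f_k=G+\chi\nabla^2W+O(\nu)$, and this Hessian is $(M+O(\nu))$-Lipschitz.

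The matrix $G+\chi\nabla^2W$ is the constant penalty Hessian plus a matrix with spectrum in $[1,1+\max\{a,h\}]$. For a small ν, fixed independently of $d$, every $f_k$ is thus in the required class.

Where $\chi=1$, the function $f$ equals $F$ in the coordinates $(\xi_j^Tp_j,\xi_j^Ts_j)$, plus a positive definite quadratic form in the other coordinates. So $x^*$ has cells $(p_j^*\xi_j,s_j^*\xi_j)$, where $(p_j^*,s_j^*)$ are the cells of $u^*$.

*An ideal run.* Answer round $k$ of the method using $f_{k+1}$. We claim that each such round can be simulated by one round of the game, with $m'$ independent of $d$. The player can know $\xi_1,\dots,\xi_{k+1}$ beforehand, by asking for one new $\xi_j$ per round.

Since $\theta^2=1/(1+h)$,

$$(1+h)\|p_j\|^2+\|s_j\|^2=\tfrac{1+h}2\big(\|l_j\|^2+\|r_j\|^2\big).$$

In the coordinates $(l,r)$ the form $G$ is therefore block diagonal. Its unknown blocks act on $(r_j,l_{j+1})$. They and their inverses have the shape

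$$\begin{pmatrix}cI&c'O_j^T\\c'O_j&cI\end{pmatrix}$$

with known scalars $c,c'$. Thus $G$ and $G^{-1}$ can be applied to a bounded number of known vectors in one round.

Let Ξ be the span of the vectors obtained by placing $\xi_j$ in position $p_j$ or $s_j$, for $j\le k+1$. The gradient of $f_{k+1}$ at $x$ lies in $\Xi+\mathbb RGx$. Its Hessian is $(1+O(\nu))G$ plus a symmetric matrix with range in $\Xi+\mathbb RGx$. All coefficients are known once $Gx$ is known.

Both solutions requested in (2) consequently lie in the span of $x$, $y$, $G^{-1}y$ and $G^{-1}\Xi$. After one round the player knows these vectors and their images under $G$, and so can compute all of (2). This proves the claim.

*Comparison with the true run.* The support of χ lies in a ball whose radius does not depend on $d$. Outside this ball $f=f_{k+1}$. For a query point of round $k$ inside it, Lemma 5 shows that all $W_j$ with $j\ge k+2$ vanish near that point, with probability tending to one as $d\to\infty$. The ideal and true runs therefore agree with probability tending to one.

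An output of norm greater than $2R$ has error greater than $R$. For any other output of the ideal run, Lemma 5 with $k=N-1$ shows that the coordinates $\xi_j^Tp_j,\xi_j^Ts_j$ with $j>N$ tend to zero in probability. Since (1.4) is strict, the error exceeds $q^NR/\sqrt2-2\eta$ with probability tending to one. Averaging over the $O_j$ yields one fixed function with the asserted property. ∎
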